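# Using Scenario Trees to Shrink the Square Root Gap for Stationary Pricing Problems in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the network pricing model of Erdelyi and Topaloglu (2009). Each itinerary has finitely many prices, and its request probability depends only on its own price and does not change over time. Erdelyi and Topaloglu show that decomposing the problem by flight legs gives upper bounds at least as tight as the deterministic linear program. We give a bound with a guaranteed distance from the optimal total expected revenue. Suppose that each itinerary takes one seat on each of at most $L$ legs, leg $i$ has $c_i$ seats and the highest price is $\bar p$. For every fixed $\epsilon\in(0,1]$, we obtain in randomized polynomial time an upper bound and a pricing policy whose values differ by at most $\bar p\sum_i[\epsilon\sqrt{c_i}+O(L\epsilon^{-4})]$. The hidden constant is absolute, so the guarantee is uniform over networks and demand functions. The running time is polynomial in the network size, horizon and capacities, with a degree that grows with $1/\epsilon$. In contrast, we show that even the best allocation of revenues to legs can leave an error equal to a fixed multiple of $\sqrt{c_i}$.

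---

An airline can simulate any pricing policy, but it generally cannot compute the revenue of the best one, since the state of the dynamic program lists the remaining seats on every flight leg. Policies are therefore judged against upper bounds. In such a comparison, slack in the bound cannot be told apart from lost revenue.

The standard bound comes from the deterministic linear program of Gallego and van Ryzin (1997). In the worst case, its error on a leg with $c$ seats is of order $\sqrt c$. Erdelyi and Topaloglu (2009) tighten it by dividing the revenues among the legs and solving one dynamic program per leg. Their main results, Propositions 2 and 3 and the accompanying inequalities, place two such bounds between the optimal revenue and the value of the linear program. These results leave open how much of the error is removed.

In this paper, we show that the coefficient of the square root error can be made arbitrarily small in polynomial time. The cost is an additive term per leg that does not grow with the capacities or the horizon. We keep the stationary model of Erdelyi and Topaloglu, in which itineraries are not substitutes. We need no concavity, nondegeneracy or lower bound on the request probabilities. Our bound is the expected value of a linear program on a sampled scenario tree. The depth of the tree depends only on the accuracy, and its branching depends only on the accuracy and the largest capacity.

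The closest earlier bounds refine the decomposition. Topaloglu (2009) optimizes over time dependent revenue allocations. For capacity control, Kunnumkal and Talluri (2016) and Vossen and Zhang (2015) show that this gives the best bound available from the approximate linear program with separable value functions. Ke, Zhang and Zheng (2019) develop approximate linear programs for pricing. We show that optimized allocations still have a square root error.

A second line of work uses the hindsight bound, or randomized linear program, of Talluri and van Ryzin (1999). Bumpensanti and Wang (2020) and Vera and Banerjee (2021) show that its error stays bounded as a fixed capacity control instance is scaled. Li, Wang and Zhang (2026) give a benchmark with bounded error under logit choice. These results are sharper than ours for a fixed instance, but their constants depend on the instance. Arlotto and Gurvich (2019) show that the worst case error of the hindsight bound is of order $\sqrt c$ even on one leg. Guarantees for arbitrary networks include the factor $1/(1+L)$ of Ma et al. (2020), its refinements by Ma, MacRury and Zhang (2024), and the loss of $\epsilon$ per period that Cetin, Chen and Goldberg (2025) obtain under general correlations. These do not resolve the square root term.

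Scenario trees were used in network revenue management by DeMiguel and Mishra (2006) and Möller, Römisch and Weber (2008). Shapiro (2003) shows that sampled trees give valid bounds in expectation, and Swamy and Shmoys (2012) analyze sampling when the problem itself has a fixed number of stages. Our task is to show that a fixed number of stages captures an arbitrarily long horizon to the stated accuracy. We borrow several tools. The reduction of pricing to capacity control follows Maglaras and Meissner (2006) and Fiig et al. (2010). Geometric time grids appear in Jasin and Kumar (2012), and batched decisions in Xu, Glynn and Ye (2024). We use the orthogonal decomposition of Efron and Stein (1981) and the noise operator described in O'Donnell (2014). Our correction step is inspired by the linear controls of Jasin (2014) and the self-balancing walk of Alweiss, Liu and Sawhney (2021).

Our contributions are as follows. 1) We prove that every decomposition by revenue allocation has a square root error on a network with two legs. 2) We give an upper bound whose square root error has an arbitrarily small coefficient, uniformly over the instances of the model. To our knowledge, no earlier polynomial time bound has this guarantee. 3) We give a polynomial time pricing policy that comes within the same error of the bound.

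Section 1 states the model. Section 2 examines the existing bounds. Section 3 defines the new bound and states the main theorem. Section 4 constructs the policy, and Section 5 concludes. Proofs are collected in the appendix.

## 1 Problem Formulation

The time periods are $\mathcal T=\{1,\dots,\tau\}$, the set of $m$ flight legs is $\mathcal L$ and the set of itineraries is $\mathcal J$. Leg $i$ starts with $c_i\ge1$ seats. A sale of itinerary $j$ uses $a_{ij}$ seats on leg $i$, where $a_j=(a_{ij})_{i\in\mathcal L}$ is a nonzero vector of nonnegative integers.

In each period we choose for each itinerary $j$ one of finitely many nonnegative prices $\{p_j^k:k\in\mathcal K\}$. Price $p_j^k$ produces a sale with probability $\lambda_j^k$ and expected revenue $r_j^k=\lambda_j^kp_j^k$. At most one sale occurs per period, and $\sum_j\max_k\lambda_j^k\le1$. Each itinerary has a closing price with $\lambda_j^k=r_j^k=0$, which must be used when the remaining seats do not suffice. The value functions satisfy $V_{\tau+1}=0$ and

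$$V_t(x)=V_{t+1}(x)+\sum_{j:\,a_j\le x}\max_{k\in\mathcal K}\Big\{r_j^k-\lambda_j^k\,[V_{t+1}(x)-V_{t+1}(x-a_j)]\Big\}.\tag{1}$$

The optimal total expected revenue is $V_1(c)$.

Let $\bar p$ be the highest price with a positive sale probability. Let $\alpha=\max_{i,j}a_{ij}$ and $L=\max_j\sum_ia_{ij}$, and let $c_{\min}$ and $c_{\max}$ be the smallest and largest capacities. By polynomial time we mean polynomial in the length of the rational data, with $\tau$, $c_i$ and $a_{ij}$ written in unary. Single leg dynamic programs are polynomial in the same sense.

It is convenient to replace prices by marginal revenues. Let $\Phi_j$ be the upper concave envelope of the points $\{(\lambda_j^k,r_j^k):k\in\mathcal K\}$. Each linear piece of $\Phi_j$ with positive slope defines a *type* $s$. Its probability $q_s$ is the width of the piece, its fare $f_s\in(0,\bar p]$ is the slope, and its consumption vector is $a_s=a_j$. Let $\mathcal S_j$ be the set of these types. Any probability left over goes to a null type with zero fare and consumption. We write $\mathcal S$ for the set of all types.

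In the *admission problem*, one request arrives in each period, with a type drawn independently from $q$. Before each arrival, a policy chooses which types to accept among those that fit in the remaining capacity.

**Proposition 1** *The optimal expected revenue of the admission problem is $V_1(c)$. Every admission policy can be converted, with polynomial overhead, into a pricing policy with at least the same expected revenue.*

## 2 Deterministic Linear Program and Decomposition Bounds

The deterministic linear program is

$$\hat z_{LP}=\max_{w\ge0}\Big\{\sum_{j,k}r_j^kw_j^k\ :\ \sum_{j,k}a_j\lambda_j^kw_j^k\le c,\quad\sum_kw_j^k=\tau\ \ \forall j\in\mathcal J\Big\}.\tag{2}$$

A *revenue allocation* is a collection of real numbers $\mu_{ijt}^k$ with $\sum_i\mu_{ijt}^k=r_j^k$ for all $j$, $k$ and $t$. It defines a problem for each leg $i$ through $v_{\tau+1}^i=0$ and

$$v_t^i(x)=v_{t+1}^i(x)+\sum_{j\in\mathcal J}\max_k\Big\{\mu_{ijt}^k-\lambda_j^k\,[v_{t+1}^i(x)-v_{t+1}^i(x-a_{ij})]\Big\},\tag{3}$$

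where only prices with $\lambda_j^k=0$ are allowed when $a_{ij}>x$. The proof of Proposition 2 in Erdelyi and Topaloglu (2009) gives $V_1(c)\le\sum_iv_1^i(c_i)$ for every allocation. Let $\hat z_{DC}$ be the infimum of the right side over all allocations.

Both of their bounds are at least $\hat z_{DC}$. The first corresponds to one particular allocation. The second keeps one leg and charges a dual price $\hat\pi_l$ on every other leg $l$. It is at least the bound from allocating $a_{lj}\lambda_j^k\hat\pi_l$ to each such leg, because then $v_1^l(c_l)\le\hat\pi_lc_l$. In particular, $V_1(c)\le\hat z_{DC}\le\hat z_{LP}$. The next proposition shows that even $\hat z_{DC}$ can retain nearly all of the error of the linear program.

**Proposition 2** *For every integer $C\ge1$, there is an instance with two legs of capacity $C$, three itineraries and $\alpha=\bar p=1$ such that*

$$\hat z_{LP}=\tfrac32C,\qquad\hat z_{DC}\ge\tfrac32C-5,\qquad V_1(c)\le\tfrac32C-\sqrt{C/12}.$$

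Passing to the hindsight bound of the admission problem does not remove the square root in the worst case. Lemma 1 of Arlotto and Gurvich (2019), based on an example of Kleinberg, gives single leg instances with three fares, $\tau=\lceil\epsilon^{-2}\rceil$ and $c=\lceil\tau/2\rceil$ on which this bound has error $\Omega(1/\epsilon)$.

## 3 Upper Bound by Scenario Sampling

Fix a rational $\delta\in(0,1/4]$. If $\tau<2\delta^{-3}$, we define our bound as $\hat z_{ST}=\hat z_{LP}$. The constructions in this section and the next are for $\tau\ge2\delta^{-3}$.

We first divide the horizon into stages that shrink geometrically. Let $R_1=\tau$, and let $R_{\ell+1}=R_\ell-\lfloor\delta R_\ell\rfloor$ as long as $R_\ell>\delta^2\tau$. Let $D$ be the first index with $R_D\le\delta^2\tau$, and set $R_{D+1}=0$. Stage $\ell$ consists of the periods $\mathcal T_\ell=\{\tau-R_\ell+1,\dots,\tau-R_{\ell+1}\}$. For $\ell<D$ we have $\delta R_\ell>2$, so that

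$$(1-\delta)R_\ell\le R_{\ell+1}\le(1-\delta/2)R_\ell.\tag{4}$$

It follows that $2\le D\le2+(4/\delta)\ln(1/\delta)$ and $\frac34\delta^2\tau\le R_D\le\delta^2\tau$.

Let $N=\lceil Dc_{\max}/\delta^2\rceil$. The nodes on level $\ell$ of the tree are the sequences in $\mathcal N_\ell=\{1,\dots,N\}^\ell$. For a leaf $\nu\in\mathcal N_D$, let $\nu[\ell]$ be its first $\ell$ entries. At each node $\nu$ on level $\ell$, we sample a type from $q$ for every period in $\mathcal T_\ell$, with all samples independent. Let $d_{\nu s}$ be the number of samples of type $s$ at node $\nu$. We solve

$$\max\quad\sum_{\ell=1}^DN^{-\ell}\sum_{\nu\in\mathcal N_\ell}\sum_{s\in\mathcal S}f_s\,w_{\nu s}\tag{5}$$

$$\text{subject to}\quad\sum_{\ell=1}^D\sum_{s\in\mathcal S}a_s\,w_{\nu[\ell],s}\le c\qquad\forall\,\nu\in\mathcal N_D\tag{6}$$

$$0\le w_{\nu s}\le d_{\nu s}\qquad\text{for all nodes }\nu\text{ and }s\in\mathcal S,\tag{7}$$

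and define $\hat z_{ST}$ as the expected optimal value. The number of leaves is $(c_{\max}/\delta)^{O(\delta^{-1}\ln(1/\delta))}$, whatever the numbers of legs, itineraries and prices.

Let $\hat w$ be the optimal solution returned by a fixed deterministic polynomial time algorithm. Choose a leaf $\hat\nu$ uniformly and independently of the samples, and let $\sigma=(\sigma_1,\dots,\sigma_\tau)$ be the types along its path. These types are independent with distribution $q$. For $t\in\mathcal T_\ell$ and $s\in\mathcal S$, define

$$X_t=\frac{\hat w_{\hat\nu[\ell],\sigma_t}}{d_{\hat\nu[\ell],\sigma_t}},\qquad\bar y_s=\frac1\tau\sum_{u\in\mathcal T}\mathbb E[X_u\mid\sigma_u=s],\qquad b=\sum_sq_sa_s\bar y_s.$$

Thus $X_t\in[0,1]$ is the accepted fraction of request $t$, and $\bar y_s$ is the average acceptance rate of type $s$. From (5)-(7),

$$\sum_ta_{\sigma_t}X_t\le c,\qquad\tau b\le c,\qquad\tau\sum_sq_sf_s\bar y_s=\hat z_{ST}.\tag{8}$$

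**Proposition 3** *We have $V_1(c)\le\hat z_{ST}\le\hat z_{LP}$.*

This is the chain of inequalities that the decomposition bounds satisfy. Our main result adds a guarantee in the opposite direction.

**Theorem 4** *Consider any instance of the model in Section 1 and any rational $\delta\in(0,1/4]$. Let*

$$\mathcal E=24\,\delta\sqrt\alpha\;\min\Big\{\bar p\sum_{i\in\mathcal L}\sqrt{c_i},\ \frac{L\,\hat z_{LP}}{\sqrt{c_{\min}}}\Big\}+\frac{5\,\bar p\,L\,m}{\delta^4}.$$

*(a) We have $V_1(c)\le\hat z_{ST}\le\min\{\hat z_{LP},\,V_1(c)+\mathcal E\}$.*

*(b) For fixed $\delta$ and any $\epsilon'\in(0,1)$, a randomized algorithm returns a number in $[V_1(c),V_1(c)+\mathcal E]$ with probability at least $1-\epsilon'$, in time polynomial in the instance and $\ln(1/\epsilon')$.*

*(c) For fixed $\delta$, a feasible randomized pricing policy runs in polynomial time and has expected revenue at least $\hat z_{ST}-\mathcal E$.*

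Taking $\alpha=1$ and $\delta=\epsilon/24$ gives the guarantee in the abstract. The second entry of the minimum shows that the leading term is also a small relative error, regardless of the spread of the prices.

We do not claim that $\hat z_{ST}\le\hat z_{DC}$ on every instance. However, the minimum of $\hat z_{ST}$ and any decomposition bound is at least as tight as that bound and has error at most $\mathcal E$. On the instances of Proposition 2, we have $\mathcal E=48\delta\sqrt C+20\delta^{-4}$. For any fixed $\delta\le1/200$, the new bound therefore improves on every revenue allocation by $\Omega(\sqrt C)$ as $C$ grows.

The second term of $\mathcal E$ cannot be deleted in part (b) unless NP = RP. To see this, take a three dimensional matching instance in which each element lies in one to three triples. Make each element a leg with one seat. Make each triple an itinerary with price one and probability $1/|\mathcal J|$, and let $\tau=\lceil|\mathcal J|\ln(2|\mathcal J|)\rceil$. Opening only the triples of a maximum matching shows that $V_1(c)$ is within $1/2$ of the maximum matching size, which is at least $m/21$. An error of $24\delta m$ for every fixed $\delta$ would thus contradict the hardness of approximating this problem (Kann 1991, Arora et al. 1998).

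## 4 Pricing by Delayed Imitation

We prove Theorem 4 by building an admission policy that earns almost $\hat z_{ST}$. The linear program has three advantages over a policy. It sees the samples below a node, it sees a whole stage before acting in that stage, and it accepts fractions of requests.

### 4.1 Removing the Dependence on Later Samples

Let $\sigma^\ell$ be the part of $\sigma$ in the first $\ell$ stages. For $t\in\mathcal T_\ell$, define the deterministic function $\hat X_t(\sigma)=\mathbb E[X_t\mid\sigma^\ell]$. One branch among $N$ has little influence on the decisions above it, so these decisions are almost feasible.

**Lemma 5** *There is a function $\eta:\mathcal S^\tau\to\mathbb R^m$ such that $\sum_ta_{\sigma_t}\hat X_t(\sigma)\le c+\eta(\sigma)$ for all $\sigma$, and $\mathbb E\,\eta_i(\sigma)^2\le\delta^2c_i$ for all $i\in\mathcal L$.*

Let $S=(S_1,\dots,S_\tau)$ be the types that actually arrive. We evaluate $\hat X_t$ on a perturbed copy of $S$. Set $\rho_u=1-\delta$ for $u\notin\mathcal T_D$ and $\rho_u=0$ for $u\in\mathcal T_D$. Independently for each $u$, let $\tilde S_u=S_u$ with probability $\rho_u$, and otherwise draw $\tilde S_u$ afresh from $q$. Define

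$$y_{ts}=\mathbb E\big[\hat X_t(\tilde S_1,\dots,\tilde S_{t-1},s,\tilde S_{t+1},\dots,\tilde S_\tau)\mid S\big].$$

For $t\in\mathcal T_\ell$, this number is known at the end of stage $\min\{\ell,D-1\}$. Since $\tilde S$ has the same distribution as $\sigma$,

$$\sum_t\mathbb E[y_{ts}-\bar y_s]=0\qquad\forall\,s\in\mathcal S.\tag{9}$$

### 4.2 The Policy

The policy applies the acceptance rates $y_{ts}$ after they become known, and compresses time to make room for the delay. Let $\beta=1-3\delta$, $h=\lfloor\delta R_D\rfloor$ and $\tau_1=\tau-2h$. Since $\delta R_D\ge\frac34\delta^3\tau\ge\frac32$, we have

$$\delta^3\tau/3\le h\le\delta^3\tau.\tag{10}$$

The last $2h$ periods lie in $\mathcal T_D$. Assign to each $t\in\mathcal T$ the interval $(\tau_1-\beta(\tau-t+1),\ \tau_1-\beta(\tau-t)]$, and let $\omega_{ut}$ be the length of its overlap with $(u-1,u]$. If $t\in\mathcal T_\ell$ and $\ell'=\min\{\ell,D-1\}$, then by (4) the left endpoint of this interval is at least

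$$\tau-2\delta R_{\ell'}-\beta R_{\ell'}=\tau-(1-\delta)R_{\ell'}\ge\tau-R_{\ell'+1},$$

which is the last period of stage $\ell'$. Hence $y_{ts}$ is known before period $u$ whenever $\omega_{ut}>0$. We also have $\sum_{u=1}^{\tau_1}\omega_{ut}=\beta$ and $\sum_t\omega_{ut}\le1$.

In period $u$, the policy computes numbers $Y_{us}\in[0,1]$ and draws an independent uniform variable $U_u$ on $[0,1]$. It *marks* the request if $U_u\le Y_{uS_u}$, and we let $Z_u$ be the indicator of this event. It accepts a marked request whenever the remaining capacity suffices. The numbers $Y_{us}$ are set in three phases.

*Phase 1.* For $u\le\tau_1$, let $Y_{us}=\bar y_s+\sum_t\omega_{ut}(y_{ts}-\bar y_s)$. At the end of this phase, compute $g=\beta g'+g''$, where

$$g'=\sum_{t\in\mathcal T}\rho_t\Big[\sum_sq_sa_s(y_{ts}-\bar y_s)-a_{S_t}(y_{tS_t}-\bar y_{S_t})\Big],$$

$$g''=\sum_{u\le\tau_1}\Big[a_{S_u}(Z_u-\bar y_{S_u})-\sum_sq_sa_s(Y_{us}-\bar y_s)\Big].$$

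The vector $g$ is the error in consumption caused by applying the rates to later requests and by rounding them.

*Phase 2.* Let $\gamma_s=\bar y_s(1-\bar y_s)$, $M=\sum_sq_s\gamma_sa_sa_s^\top$ and $\theta_s=a_s^\top(I+hM)^{-1}g$. Let $\theta_s^\circ$ be the point of $[-1,1]$ nearest to $\theta_s$. For $\tau_1<u\le\tau-h$, let $Y_{us}=\bar y_s-\gamma_s\theta_s^\circ$. This number lies in $[0,1]$ and is at most $2\bar y_s$.

*Phase 3.* For $u>\tau-h$, let $Y_{us}=\bar y_s$.

The error $g$ can be as large as the square root term that we want to remove. The key point is that it is large only in directions in which Phase 2 has room to adjust consumption. Both quantities are governed by the same matrix $M$.

**Lemma 6** *We have $\mathbb E\,g=0$ and $\mathbb E\,gg^\top\preceq(\tau/\delta)M$.*

Phase 2 therefore cancels $g$ up to an average of $L\delta^{-4}$ seats per leg, however $M$ is conditioned. Phase 3 ensures that the remaining shortages are mostly paid for at average fares.

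**Proposition 7** *The expected revenue of this admission policy is at least $\hat z_{ST}-\mathcal E+2\bar p$.*

The spare $2\bar p$ covers the simulation errors in parts (b) and (c) of Theorem 4.

## 5 Conclusions

Decomposition by revenue allocation improves on the deterministic linear program, but not on the order of its worst case error. For stationary demand without substitution, we showed that a sampled tree of fixed depth makes the square root coefficient as small as desired, up to an additive term per leg. A polynomial time pricing policy attains the same accuracy. The contribution is theoretical: the trees and constants in the proof are large, and we report no computational experiments. Our argument uses stationarity to postpone decisions, and it uses the absence of substitution to pass to marginal revenues. We leave open whether either assumption can be dropped.

## Appendix: Omitted Proofs

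**Proof of Proposition 1** We have $\Phi_j(0)=0$, the slopes of $\Phi_j$ decrease, and its breakpoints are among the points $(\lambda_j^k,r_j^k)$. Hence, for $z\ge0$,

$$\max_k\{r_j^k-\lambda_j^kz\}=\max_\lambda\{\Phi_j(\lambda)-\lambda z\}=\sum_{s\in\mathcal S_j}q_s(f_s-z)^+.\tag{11}$$

The value functions of the admission problem satisfy (1) with each maximum replaced by the right side of (11), where $z$ is the bracketed difference. They are nondecreasing in the capacities, so $z\ge0$. By backward induction they equal $V_t$.

Suppose that an admission policy opens the set of types $O$ in some period. For each $j$, let $\lambda=\sum_{s\in O\cap\mathcal S_j}q_s$. If $\lambda=0$, close $j$. Otherwise, randomize between the prices at the ends of a piece of $\Phi_j$ containing $\lambda$, so that the sale probability is $\lambda$. The expected revenue is $\Phi_j(\lambda)$. This is at least $\sum_{s\in O\cap\mathcal S_j}q_sf_s$, because $\Phi_j$ uses the highest slopes first.

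After observing which itinerary is sold, if any, draw a type from its conditional distribution given that outcome in the admission problem, and report it to the admission policy. The simulated history has the correct distribution, and the remaining capacities in the two problems agree. □

**Proof of Proposition 2** Let $\tau=2C$. For $i=1,2$, itinerary $i$ uses leg $i$ and has probability $1/4$. Itinerary 3 uses both legs and has probability $1/2$. Each itinerary is either closed or offered at price one.

Let $A_1$ and $A_2$ be the numbers of requests for the first two itineraries in the admission problem. Revenue is at most $C+\min\{A_1,A_2\}$. The same reasoning gives $\hat z_{LP}\le\frac32C$, and selling $C/2$ units of each itinerary attains this value.

The difference $A=A_1-A_2$ is a sum of $2C$ independent symmetric variables in $\{-1,0,1\}$ with variance $1/2$. Thus $\mathbb EA^2=C$ and $\mathbb EA^4=3C^2-C/2$. By Hölder's inequality, $\mathbb E|A|\ge(\mathbb EA^2)^{3/2}/(\mathbb EA^4)^{1/2}\ge\sqrt{C/3}$. Therefore

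$$V_1(c)\le\tfrac32C-\tfrac12\mathbb E|A|\le\tfrac32C-\sqrt{C/12}.$$

Now fix any allocation, and use the following policy in problem (3) for leg $i$. With $x$ seats and $n$ periods left, open itinerary $i$ if $x\ge1$ and itinerary 3 if $2x>n$. Itinerary $3-i$ does not affect this leg. Open it at random, with the unconditional probability with which the other leg opens it in that period.

By symmetry, the two legs use each price of each itinerary with the same probability in each period. The allocated revenues therefore add up to the original ones, and

$$v_1^1(C)+v_1^2(C)\ge2n_1+n_3,$$

where $n_1$ and $n_3$ are the expected sales of itineraries 1 and 3 on leg 1.

The process $G=2x-n$ starts at zero and moves by $\pm1$. When $G\ne0$, it moves toward zero with probability at least $3/4$. If $G'$ is its next value, then

$$\mathbb E\,3^{|G'|/2}\le\tfrac{\sqrt3}2\big(\mathbb E\,3^{|G|/2}+1\big),$$

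so $\mathbb E\,3^{|G|/2}\le7$ at all times by induction. The leg is therefore empty with $n$ periods left with probability at most $7\cdot3^{-n/2}$. This gives $n_1\ge C/2-\frac74\sum_{n\ge1}3^{-n/2}\ge C/2-3$. At the end of the horizon $G=2x$, so Jensen's inequality gives $\mathbb Ex\le\log_37<2$ and $n_1+n_3\ge C-2$. Adding the two estimates gives $\hat z_{DC}\ge\frac32C-5$. □

**Proof of Proposition 3** Run an optimal deterministic admission policy along each path of the tree. Let $w_{\nu s}$ be the number of type $s$ requests that it accepts at node $\nu$. This number depends only on the samples on the path to $\nu$, so it is well defined and satisfies (6)-(7). Each path is an independent sequence of draws from $q$, so the expected objective value is $V_1(c)$. Hence $V_1(c)\le\hat z_{ST}$.

For any $\pi\ge0$, (8) and (11) give

$$\hat z_{ST}\le\pi^\top c+\tau\sum_sq_s(f_s-\pi^\top a_s)^+=\pi^\top c+\tau\sum_j\max_k\{r_j^k-\lambda_j^k\pi^\top a_j\}.$$

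By duality in (2), the minimum of the right side over $\pi\ge0$ is $\hat z_{LP}$. When $\tau<2\delta^{-3}$, the statement reduces to $V_1(c)\le\hat z_{LP}$, which is Proposition 1 of Erdelyi and Topaloglu (2009). □

**Proof of Lemma 5** Fix a leg $i$ and let $\psi_\ell=\sum_{t\in\mathcal T_\ell}a_{i\sigma_t}X_t=\sum_sa_{is}\hat w_{\hat\nu[\ell],s}$. Define

$$\chi_\ell(\sigma)=\mathbb E[\psi_\ell\mid\sigma]-\mathbb E[\psi_\ell\mid\sigma^\ell],\qquad\eta_i=-\sum_{\ell=1}^D\chi_\ell.$$

By (8),

$$\sum_ta_{i\sigma_t}\hat X_t=\sum_\ell\mathbb E[\psi_\ell\mid\sigma^\ell]=\mathbb E\Big[\sum_\ell\psi_\ell\,\Big|\,\sigma\Big]+\eta_i\le c_i+\eta_i.$$

This holds for every $\sigma$, since every sequence has positive probability.

We have $\chi_D=0$. For $\ell<D$, the identity $\mathbb E[\chi_\ell\mid\sigma^\ell]=0$ gives $\mathbb E\chi_\ell^2=\mathbb E[\psi_\ell\chi_\ell]$. The variable $\psi_\ell$ is determined by the samples and $\hat\nu[\ell]$. Conditioning on these gives $\mathbb E[\psi_\ell\chi_\ell]=\mathbb E[\psi_\ell\bar\chi]$, where $\bar\chi$ is the average of $\chi_\ell$ over all paths through $\hat\nu[\ell]$.

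Write $\bar\chi$ as the mean of $N$ averages, one for each child of $\hat\nu[\ell]$. Given $\hat\nu[\ell]$ and $\sigma^\ell$, these averages depend on disjoint sets of samples and are independent. Each has conditional mean zero and, by Jensen's inequality, conditional second moment at most $\mathbb E[\chi_\ell^2\mid\sigma^\ell]$. Thus $\mathbb E\bar\chi^2\le\mathbb E\chi_\ell^2/N$, and the Cauchy-Schwarz inequality yields $\mathbb E\chi_\ell^2\le\mathbb E\psi_\ell^2/N$.

Finally, the $\psi_\ell$ are nonnegative with sum at most $c_i$. Therefore

$$\mathbb E\eta_i^2\le D\sum_\ell\mathbb E\chi_\ell^2\le Dc_i^2/N\le\delta^2c_i.\qquad\square$$

**Proof of Lemma 6** We work with functions on $\mathcal S^\tau$ under the product distribution. Let $E_t$ be the operator that averages the $t$-th argument under $q$, and let

$$P=\prod_t\,[\rho_tI+(1-\rho_t)E_t],$$

so that $(PF)(S)=\mathbb E[F(\tilde S)\mid S]$. Define $F_t(\sigma)=a_{\sigma_t}(\hat X_t(\sigma)-\bar y_{\sigma_t})$. Evaluating at $S$, we have

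$$PE_tF_t=\sum_sq_sa_s(y_{ts}-\bar y_s),\qquad PF_t=\rho_t\,a_{S_t}(y_{tS_t}-\bar y_{S_t})+(1-\rho_t)PE_tF_t.$$

Consequently,

$$g'=-\sum_tP(I-E_t)F_t,\qquad\sum_t\sum_sq_sa_s(y_{ts}-\bar y_s)=g'+\sum_tPF_t.\tag{12}$$

In particular, $\mathbb Eg'=0$.

For $A\subseteq\mathcal T$, let $Q_A=\prod_{t\in A}(I-E_t)\prod_{t\notin A}E_t$. These are mutually orthogonal projections that sum to $I$. They satisfy $I-E_t=\sum_{A\ni t}Q_A$ and $PQ_A=\rho_AQ_A$, where $\rho_A=\prod_{t\in A}\rho_t$. Moreover, $|A|\rho_A^2\le|A|e^{-2\delta|A|}\le1/(4\delta)$. For any $\pi\in\mathbb R^m$, orthogonality and the Cauchy-Schwarz inequality give

$$\begin{aligned}\mathbb E(\pi^\top g')^2&=\sum_A\rho_A^2\,\mathbb E\Big(\sum_{t\in A}Q_A\pi^\top F_t\Big)^2\\&\le\sum_A|A|\rho_A^2\sum_{t\in A}\mathbb E(Q_A\pi^\top F_t)^2\le\frac1{4\delta}\sum_t\mathbb E(\pi^\top F_t)^2.\end{aligned}$$

Since $\hat X_t^2\le\hat X_t$, the definition of $\bar y_s$ gives $\sum_t\mathbb E[(\hat X_t-\bar y_s)^2\mid\sigma_t=s]\le\tau\gamma_s$. Hence $\mathbb E(\pi^\top g')^2\le\tau\pi^\top M\pi/(4\delta)$.

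The summands of $g''$ are martingale differences, so $\mathbb Eg''=0$. By (9) and $\sum_u\omega_{ut}=\beta$,

$$\sum_{u\le\tau_1}\mathbb EY_{us}=\tau_1\bar y_s.\tag{13}$$

Bounding each conditional variance by the second moment of $\pi^\top a_{S_u}(Z_u-\bar y_{S_u})$, we obtain

$$\mathbb E(\pi^\top g'')^2\le\sum_sq_s(\pi^\top a_s)^2\sum_{u\le\tau_1}\mathbb E\big[Y_{us}(1-2\bar y_s)+\bar y_s^2\big]=\tau_1\,\pi^\top M\pi.$$

The result follows from Minkowski's inequality, since $1+1/(2\sqrt\delta)\le1/\sqrt\delta$ for $\delta\le1/4$. □

**Proof of Proposition 7** We repeatedly use the inequality $(x-a)^+\le x^2/(4a)$ for $a>0$.

*Step 1: the correction.* Let $B=hM$ and $\kappa=3\delta^{-4}$. By Lemma 6 and (10), $\mathbb E\,gg^\top\preceq\kappa B$. Since $|\theta_s-\theta_s^\circ|\le\theta_s^2/4$,

$$\begin{aligned}h\sum_sq_s\gamma_s\,\mathbb E|\theta_s-\theta_s^\circ|&\le\tfrac14\,\mathbb E\big[g^\top(I+B)^{-1}B(I+B)^{-1}g\big]\\&\le\tfrac\kappa4\operatorname{tr}\big(B^2(I+B)^{-2}\big)\le\tfrac34m\delta^{-4}.\end{aligned}\tag{14}$$

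The definition of Phase 2 gives

$$\sum_{u=\tau_1+1}^{\tau-h}\sum_sq_sa_sY_{us}=hb-g+\Gamma,\quad\text{where}\quad\Gamma=(I+B)^{-1}g+h\sum_sq_s\gamma_sa_s(\theta_s-\theta_s^\circ).\tag{15}$$

We have $\mathbb E\|(I+B)^{-1}g\|_2^2\le\kappa\operatorname{tr}(B(I+B)^{-2})\le\kappa m/4$. Thus $\mathbb E\|(I+B)^{-1}g\|_1\le m\sqrt\kappa/2\le m\delta^{-4}/16$. Together with (14) and $\|a_s\|_1\le L$, this gives

$$\mathbb E\|\Gamma\|_1\le Lm\delta^{-4}.\tag{16}$$

*Step 2: the fares of marked requests.* By (8) and (13), their expected total is $\hat z_{ST}-h\sum_sq_sf_s\gamma_s\mathbb E\theta_s^\circ$. Since $\mathbb E\theta_s=0$, (14) shows that this is at least

$$\hat z_{ST}-\tfrac34\bar p\,m\delta^{-4}.\tag{17}$$

*Step 3: the consumption of marked requests.* For $1\le n\le h$, let $C^n=\sum_{u\le\tau-n}a_{S_u}Z_u$. Define the martingale differences

$$\xi_u=a_{S_u}\bar y_{S_u}-b,\qquad\zeta_u=a_{S_u}Z_u-\sum_sq_sa_sY_{us}.$$

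By the definition of $g''$ and (12),

$$\sum_{u\le\tau_1}a_{S_u}Z_u=\tau_1b+\sum_{u\le\tau_1}\xi_u+g+\beta\sum_tPF_t.$$

The operator $P$ preserves inequalities, so Lemma 5 gives

$$\sum_tPF_t\le c+P\eta-\tau b-\sum_t\rho_t\xi_t.$$

Now add the periods after $\tau_1$, recalling that $\rho_u=0$ for them. By (15), the vector $g$ cancels, and

$$C^n\le(\tau-n)b+\beta(c-\tau b)+W^n+\Gamma,$$

where

$$W^n=\sum_{u\le\tau_1}(1-\beta\rho_u)\xi_u+\sum_{u=\tau_1+1}^{\tau-n}\zeta_u+\beta P\eta.$$

Since $\tau-n\ge\beta\tau$ and $b\le c/\tau$, it follows that

$$C^n\le c-\frac n\tau\,c+W^n+\Gamma.\tag{18}$$

The $i$-th component of $\xi_u$ has second moment at most $\alpha b_i\le\alpha c_i/\tau$. For $u>\tau_1$, that of $\zeta_u$ has second moment at most $2\alpha c_i/\tau$, because $Y_{us}\le2\bar y_s$. Outside $\mathcal T_D$ we have $0\le1-\beta\rho_u\le4\delta$, and $\mathcal T_D$ has at most $\delta^2\tau$ periods. The martingale part of $W_i^n$ therefore has second moment at most $(16+2)\alpha\delta^2c_i$. By Jensen's inequality and Lemma 5, $\mathbb E(P\eta_i)^2\le\delta^2c_i$. Since $\sqrt{18}+1\le6$,

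$$\mathbb E(W_i^n)^2\le36\,\alpha\delta^2c_i.\tag{19}$$

*Step 4: rejections in Phases 1 and 2.* Actual consumption never exceeds the consumption of marked requests. Thus each marked request that is rejected increases, on some leg, the excess of marked consumption over capacity by at least one. The number of such rejections through period $\tau-h$ is at most $\sum_i(C_i^h-c_i)^+$. By (18),

$$(C_i^h-c_i)^+\le\frac{\tau\,(W_i^h)^2}{4hc_i}+|\Gamma_i|.$$

By (10), (16) and (19), the expected revenue lost to these rejections is at most

$$\bar p\,\big(27\alpha m/\delta+Lm\delta^{-4}\big).\tag{20}$$

*Step 5: rejections in Phase 3.* Define

$$\bar f_i=\frac\tau{c_i}\sum_{s:\,a_{is}\ge1}q_sf_s\bar y_s.$$

By (8) and Proposition 3, we have $\bar f_i\le\bar p$ and $\sum_i\bar f_ic_i\le L\hat z_{LP}$.

A marked request in period $\tau-n+1$ is rejected only if $C_i^n+\alpha>c_i$ for some leg $i$ that it uses. Its type and mark are independent of $C^n$. The expected loss in this phase is therefore at most

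$$\sum_i\bar f_i\,\frac{c_i}\tau\sum_{n=1}^h\mathbb P\{C_i^n+\alpha>c_i\}.$$

By (18), (19) and Markov's inequality, the probability above is at most $H_i(nc_i/\tau)$, where

$$H_i(x)=\min\{1,\,144\alpha\delta^2c_i/x^2\}+\mathbb P\{2(|\Gamma_i|+\alpha)>x\}.$$

Since $H_i$ is nonincreasing,

$$\frac{c_i}\tau\sum_{n\ge1}H_i(nc_i/\tau)\le\int_0^\infty H_i(x)\,dx=24\delta\sqrt{\alpha c_i}+2\,\mathbb E|\Gamma_i|+2\alpha.$$

The expected loss in this phase is thus at most

$$24\delta\sqrt\alpha\sum_i\bar f_i\sqrt{c_i}+\bar p\,\big(2Lm\delta^{-4}+2\alpha m\big).\tag{21}$$

*Step 6: the total.* By the two bounds on $\bar f_i$, the first term in (21) is at most the first term of $\mathcal E$. Since $1\le\alpha\le L$ and $\delta\le1/4$, the other losses in (17), (20) and (21) add up to at most

$$\big(\tfrac34+\tfrac{27}{64}+1+2+\tfrac2{256}\big)\,\bar pLm\delta^{-4}\le\tfrac92\,\bar pLm\delta^{-4}\le5\,\bar pLm\delta^{-4}-2\bar p.\qquad\square$$

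**Proof of Theorem 4** If $\tau<2\delta^{-3}$, then $V_1(c)\le\hat z_{ST}=\hat z_{LP}\le\bar p\tau\le\mathcal E$. All three parts then hold with the output $\hat z_{LP}$ and the policy that closes every itinerary. Assume from now on that $\tau\ge2\delta^{-3}$.

Propositions 1 and 7 give $\hat z_{ST}+2\bar p\le V_1(c)+\mathcal E$. With Proposition 3, this proves part (a).

For fixed $\delta$, problem (5)-(7) has polynomial size, and its value lies in $[0,\bar p\tau]$. By Hoeffding's inequality, the average value over $\lceil\tau^2\ln(2/\epsilon')\rceil$ independent trees is within $\bar p$ of $\hat z_{ST}$ with probability at least $1-\epsilon'$. Returning this average plus $\bar p$ proves part (b).

For part (c), the policy in Section 4 needs the numbers $y_{ts}$ and $\bar y_s$. Each is the mean of a $[0,1]$ valued variable that can be sampled in polynomial time. For $y_{ts}$ with $t\in\mathcal T_\ell$, draw $\tilde S$ in the first $\ell$ stages and replace its $t$-th entry by $s$. Place this sequence on the path to a uniformly chosen leaf, sample the rest of the tree afresh, solve (5)-(7) and return $X_t$. This uses only the arrivals through stage $\min\{\ell,D-1\}$. For $\bar y_s$, do the same with a uniformly chosen $t$ and a fresh sequence.

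Let $\epsilon_0=1/(20\tau^4L^4)$. By Hoeffding's inequality, polynomially many samples give estimates in $[0,1]$ that are all accurate to within $\epsilon_0$, except with probability $1/(2\tau)$. Run the exact policy and the policy that uses the estimates on the same variables $S_u$ and $U_u$. Suppose that the estimates are accurate and that the marks agree before period $u$.

In Phases 1 and 3, the two values of $Y_{us}$ differ by at most $\epsilon_0$. In Phase 2, the two vectors $g$ have Euclidean norm at most $4\tau L$ and differ by at most $7\tau L\epsilon_0$. The two matrices $B$ and $\tilde B$ are positive semidefinite and differ by at most $\tau L^2\epsilon_0$ in operator norm. The identity

$$(I+B)^{-1}-(I+\tilde B)^{-1}=(I+B)^{-1}(\tilde B-B)(I+\tilde B)^{-1}$$

then shows that the two values of $\theta_s$ differ by at most $11\tau^2L^4\epsilon_0$. In every phase, the two values of $Y_{us}$ therefore differ by at most $5\tau^2L^4\epsilon_0$.

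With accurate estimates, a first disagreement in period $u$ requires $U_u$ to lie within this distance of the exact $Y_{uS_u}$. The two policies thus ever disagree with probability at most $1/(2\tau)+10\tau^3L^4\epsilon_0=1/\tau$. Total revenue is at most $\bar p\tau$, so estimation costs at most $\bar p$ in expectation. By Proposition 7, the resulting admission policy earns at least $\hat z_{ST}-\mathcal E$, and Proposition 1 converts it into the required pricing policy. □
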